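# SLACK AND INVARIANCE IN THE CHARACTERIZATION OF LEARNABLE SEQUENCES

Claude

*Autonomous unpublished manuscript*

We put $X=\{0,1\}$ and write $X^*$ for the binary words, $X^\infty$ for the infinite binary sequences, and $\Lambda$ for the empty word. The prefix of $z$ of length $n$ is $z^n$, the prefix relation is $\sqsubseteq$, and $[x]=xX^\infty$. Logarithms are binary. A *growth function* is a recursive, isotonic, unbounded function on $\mathbb N$. A *transformation* is a total computable map $\Phi:X^\infty\to X^\infty$. We write $z\le_{tt}y$ if $z=\Phi(y)$ for some transformation $\Phi$.

We begin with an informal account of the problem. Fuchs [3] calls a sequence learnable if one recursive time bound yields descriptions of its prefixes which no other recursive time bound can improve. He proves that the learnable sequences are those which are Schnorr random for some recursive measure. The definition leaves some slack: an improvement is disregarded if it eventually stays below every growth function. The learnable sequences are invariant under transformations [10]. So are the super-learnable sequences of [10], for which some time bound is optimal up to a constant even against unbounded time.

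We ask how far the slack can be reduced, and what then happens to invariance. There are three answers.

First, no single isotonic function, recursive or not, can take the place of the slack. For every isotonic $f$ which the definition disregards, some Schnorr random sequence allows every time bound to be improved by more than $f(n)$ bits at almost all lengths $n$. The same holds for all its preimages under transformations (Theorem 1).

Second, learnability with constant slack is not invariant. Padding alone can destroy it (Theorem 2).

Third, one might expect constant slack together with invariance to force super-learnability. If the measure is held fixed, this is true by a theorem of Petrović [8]. Our main result shows that it is false for learnability. We construct a sequence all of whose images are learnable with constant slack, although its $n$-th prefix needs $n-O(1)$ bits within any recursive time bound and almost no bits in unbounded time (Theorem 3).

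We now make these notions precise, following [3].

**Notations:**

(1) A *monotonic operator* is a rec. en. relation $A\subseteq X^*\times X^*$ such that $x,x'$ are comparable whenever $(y,x),(y',x')\in A$ and $y\sqsubseteq y'$. We fix a universal one, $U$, with running times as in [3]. $Km(x)$ is the least $|y|$ with $(y,x)\in U$. $Km^T(x)$ is the least $|y|$ such that each $x^i$ is obtained from some prefix of $y$ within time $T(i)$. The letters $T,T'$ range over growth functions large enough to make this finite.

(2) For real-valued functions, $f_1\le^*f_2$ means that $f_1(n)\le f_2(n)+g(n)$ for each growth function $g$ and almost all $n$.

(3) Measures are probability measures on $X^\infty$, and $p(x)=p([x])$. The uniform measure is $\mu$. A measure is *recursive* if the reals $p(x)$ are uniformly computable. It is an *r.p.m.* if $x\mapsto p(x)$ is a recursive function with positive rational values. A sequence $z$ is *Schnorr $p$-random* if $\log(q(z^n)/p(z^n))\le^*0$ for each r.p.m. $q$; this is $p$-randomness in the sense of [3]. It is *computably $p$-random* if each of these functions is bounded above.

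Every recursive measure is bounded by a constant multiple of an r.p.m., by the usual rational approximation of martingales [2]. Theorem 1 of [3] can therefore be stated as follows.

(4) For every $T$ there is an r.p.m. $p$ with $-\log p(x)\le Km^T(x)+O(1)$.

(5) For every recursive measure $q$ there is $T$ with $Km^T(x)\le-\log q(x)+O(1)$.

**Definition:**

Let $z\in X^\infty$ and $f:\mathbb N\to\mathbb N$.

- $z$ is *learnable* iff $\exists T\,\forall T':Km^T(z^n)\le^*Km^{T'}(z^n)$.
- $z$ is *$f$-learnable* iff $\exists T\,\forall T'\,\exists c\,\forall n:Km^T(z^n)\le Km^{T'}(z^n)+f(n)+c$. For $f=0$ we say *strictly learnable*.
- $z$ is *super-learnable* iff $\exists T\,\exists c\,\forall n:Km^T(z^n)\le Km(z^n)+c$.
- $z$ has *cut-down $f$* iff $\forall T\,\exists T':Km^T(z^n)-Km^{T'}(z^n)-f(n)\to\infty$.

A sequence with cut-down $f$ is not $f$-learnable. By [3] and [10], $z$ is learnable (super-learnable) iff it is Schnorr (Martin-Löf) random for some recursive measure. By (4) and (5), $z$ is strictly learnable iff it is computably $p$-random for some recursive $p$.

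Two elementary remarks will be used repeatedly. Call $(t_k)$ *dominant* if $t_k\ge H(k)$ for each recursive $H$ and almost all $k$.

(6) If $f\le^*0$ and $H$ is recursive, then $f(H(k))\le k/2$ for almost all $k$.

For this, take a strictly increasing recursive $G\ge H$ and compare $f$ with $n\mapsto\lfloor\frac12\min\{k\mid G(k)\ge n\}\rfloor$.

(7) If $(t_k)$ is dominant and $\gamma$ is recursive, then $\gamma(\max\{k\mid t_k<n\})\le^*0$.

For this, given a growth function $g$, take a recursive $H$ with $g(H(k))\ge\gamma(k)$.

Wang [11] constructed a Schnorr $\mu$-random sequence which is not computably $\mu$-random, and Nies, Stephan and Terwijn [7] found one in every high degree. These statements concern one measure, and leave open that the sequence is computably random for another. We borrow from them the idea of placing regularities at very sparse positions. Our regularities have to defeat every recursive measure, and on every preimage.

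Let $(\Phi_e,p_e)$, $e\ge1$, be a non-effective list of all pairs consisting of a transformation and an r.p.m. Let $I_{e,k}$ be uniformly recursive, infinite, pairwise disjoint sets of positive integers. For $i,k\ge1$ let $\mathrm{time}_i(k)\le\infty$ be the running time of the $i$-th Turing machine on input $k$.

**Lemma.**

For each $e$ there are clopen sets $E_e(k,t)$, a recursive function $u_e(k,t)\ge t$ and a recursive measure $q_e$ with the following properties.

(a) $E_e(k,t)$ depends only on coordinates in $I_{e,k}$ which exceed $t$, and $\mu(E_e(k,t))\ge2^{-3k-3}$.

(b) If $i\le k$, $t=\mathrm{time}_i(k)<\infty$ and $\Phi_e(y)\in E_e(k,t)$, then $q_e(y^n)\ge2^kp_e(y^n)$ for all $n\ge u_e(k,t)$.

**Proof:**

Put $\delta=2^{-3k}$, $N=2^t$, $\eta=\delta^2/(100N)$, and choose $m$ with $2^m\ge2N/\eta$. Consider the first $m$ coordinates in $I_{e,k}$ above $t$. For $w\in X^t$ let $\pi_w$ be the distribution on $X^m$ of these coordinates of $\Phi_e(y)$, when $y$ has distribution $p_e(\cdot\mid[w])$.

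Call $v\in X^m$ light if $\pi_w(v)\le\eta$ for all $w$. At most $N/\eta$ words are not light, so at least half of $X^m$ is light. Put each light word into a set $E$ independently with probability $\delta/2$. Then $\pi_w(E)$ has mean at most $\delta/2$, and $2^{-m}|E|$ has mean at least $\delta/4$. Each has variance at most $\eta$. By Chebyshev's inequality, the conditions
$$2^{-m}|E|\ge\delta/8,\qquad \pi_w(E)\le\delta\quad(w\in X^t)$$
fail with probability at most $(64+4N)\eta/\delta^2<1$.

Find such an $E$ by exhaustive search. Let $E_e(k,t)$ be the set of sequences whose chosen coordinates form a word in $E$. This gives (a). Compute $u_e(k,t)\ge t$ such that $Z=\Phi_e^{-1}E_e(k,t)$ depends only on the first $u_e(k,t)$ bits.

If $\mathrm{time}_i(k)=\infty$, put $q_{i,k}=p_e$. If $\mathrm{time}_i(k)=t$, put
$$q_{i,k}=\sum_{w\in X^t}p_e(w)\,p_e(\cdot\mid[w]\cap Z),$$
where an empty $[w]\cap Z$ is replaced by $[w]$. These measures are uniformly recursive, since $q_{i,k}(x)=p_e(x)$ unless the machine halts within $|x|$ steps. Let $q_e=\sum_{i,k\ge1}2^{-i-k}q_{i,k}$. Under the assumptions of (b) we have $[y^n]\subseteq[y^t]\cap Z$, and hence $q_e(y^n)\ge2^{-2k}\delta^{-1}p_e(y^n)$. ∎

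**Theorem 1.**

Let $f:\mathbb N\to\mathbb N$ be isotonic, not necessarily recursive.

(a) If $f\le^*0$, there is a Schnorr $\mu$-random $z$ such that every $y$ with $z\le_{tt}y$ has cut-down $f$.

(b) Otherwise there is an $f$-learnable sequence which is not learnable.

In neither case is $f$-learnability equivalent to learnability.

**Proof:**

Suppose we have chosen numbers $t_k\ge k$ and a set $J$ of pairs $(e,k)$, with finitely many $e$ for each $k$. Put
$$d(n)=\sum_{(e,k)\in J,\ t_k<n}(3k+3).$$

*Fact:* Some $z$ lies in $E_e(k,t_k)$ for all $(e,k)\in J$ and satisfies $q(z^n)=O(2^{d(n)-n})$ for each r.p.m. $q$.

These sets depend on disjoint finite sets of coordinates. Let $\rho$ be the product measure obtained from $\mu$ by conditioning on each of them. Part (a) of the lemma gives $\rho(x)\le2^{d(|x|)-|x|}$. For each $q$, the quotient $q(z^n)/\rho(z^n)$ is a nonnegative $\rho$-supermartingale and is thus almost surely bounded. So $\rho$-almost every $z$ will do.

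(a) For $j\ge1$ choose a total machine $i_j$ whose running time $h_j$ majorizes the identity and the first $j$ recursive functions in some list of all of them. By (6) there are $K_1<K_2<\dots$ with $K_j\ge\max(j,i_j)$ and
$$f(u_e(k,h_j(k)))\le k/2\qquad(e\le j,\ k\ge K_j).$$
For $K_j\le k<K_{j+1}$ put $t_k=h_j(k)$, and put $(e,k)$ into $J$ for all $e\le j$. Take $z$ from the Fact. The sequence $(t_k)$ is dominant, and $d(n)\le\sum_{l\le k}l(3l+3)$ for the largest $k$ with $t_k<n$. So $d\le^*0$ by (7), and $z$ is Schnorr $\mu$-random.

Let $z=\Phi(y)$ and let $T$ be given. Take $p$ from (4), and let $(\Phi,p)=(\Phi_e,p_e)$. Put $n_k=u_e(k,t_k)$. For large $n$ let $k\ge K_e$ be maximal with $n_k\le n$. Then $f(n)\le f(n_{k+1})\le(k+1)/2$, and part (b) of the lemma gives
$$\log\frac{q_e(y^n)}{p_e(y^n)}-f(n)\ge\frac{k-1}2 .$$
The right side tends to infinity with $n$. Now apply (5) to $q_e$.

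(b) Let $g$ be a growth function with $f(n)>g(n)$ infinitely often, and put $\gamma(k)=\sum_{l\le k}(3l+3)$. Choose a total machine $i$ such that $t_k=\mathrm{time}_i(k)$ satisfies $t_k\ge k$ and $g(t_k)\ge\gamma(k+1)$. If $n$ is large, $f(n)>g(n)$ and $k$ is least with $t_k\ge n$, then $f(t_k)>g(t_{k-1})\ge\gamma(k)$. So the set $\{k\ge i\mid f(t_k)\ge\gamma(k)\}$ is infinite. Partition it into infinite sets $A_e$, and let $J=\{(e,k)\mid k\in A_e\}$.

Then $d\le f$. By (4) and (5), the sequence $z$ from the Fact is $f$-learnable. Given $T$, take $p$ from (4) and let $(\Phi_e,p_e)=(\mathrm{id},p)$. Take $T'$ for $q_e$ from (5). For $k\in A_e$ and $n=u_e(k,t_k)$ the lemma gives $Km^T(z^n)-Km^{T'}(z^n)\ge k-O(1)$. Since $u_e(k,t_k)$ is recursive in $k$, (6) shows that $z$ is not learnable. ∎

In particular, a Schnorr random sequence can be recursively weakly deep in the sense of [5], that is, not an image of any computably $\mu$-random sequence.

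We turn to invariance. Bienvenu and Porter [1], and independently Rute (see [9]), showed that an image of a computably random sequence need not be computably random for the image measure. The next theorem shows that changing the measure need not help. Its proof combines the block coding of Gács [4], in the martingale form of [6], with a slowdown map like those in [1].

A *table machine* for an r.p.m. prints successively its values on $X^1,X^2,\dots$. A table machine for a transformation prints successively truth tables for $\Phi(y)^1,\Phi(y)^2,\dots$. A machine may stall forever, and is made to stall when a table is inadmissible or inconsistent with the preceding one. Both kinds of machines can be listed effectively.

**Theorem 2.**

There is a transformation $\Phi$ such that for every isotonic $f:\mathbb N\to\mathbb N$ with $f\le^*0$, there is a computably $\mu$-random $y$ for which $\Phi(y)$ has cut-down $f$.

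**Proof:**

List the table machines for r.p.m.'s effectively so that each occurs infinitely often. Let $\nu_i$ be the possibly partial function printed by the $i$-th one, and put $V_i(x)=2^{|x|}\nu_i(x)$. Cut the input $y$ into blocks $v_1,v_2,\dots$ with $|v_k|=2k+2$, and let $N_k=|v_1\dots v_k|$.

$\Phi$ works in rounds, and round $k$ determines a bit $b_k$. In round $k$ it runs in parallel the machines $i<k$ with $b_i=1$, until all have printed table $N_k$. At each step it outputs $0$. If the wait ends, then
$$D_k=1+\sum_{i<k,\ b_i=1}2^{-i-N_i}V_i$$
is a known martingale on words of length at most $N_k$. By Markov's inequality, a fraction of at least $1/(2^k+1)$ of the words $v\in X^{2k+2}$ satisfy
$$D_k(y^{N_{k-1}}v)\le(1+2^{-k})D_k(y^{N_{k-1}}).$$
There are thus at least $2^{k+1}$ such words. Let $G_0$ consist of the first $2^k$ of them and $G_1$ of the next $2^k$. Now $\Phi$ outputs $1v_k$, and sets $b_k=1$ iff $v_k\in G_1$. The output is infinite in every case, so $\Phi$ is a transformation.

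Call a word a *$k$-prompt* if, for some input, it is the output up to and including the separator $1$ of round $k$. A prompt displays all earlier blocks. So the set of prompts is recursive, and a prompt effectively determines $k,G_0,G_1$. For an r.p.m. $p$, a $k$-prompt $x$ and $b\in X$, let $v(p,x,b)$ be the first $v\in G_b$ which minimizes $p(xv)$. For this word, $p(xv)\le2^{-k}p(x)$.

Let $M_1,M_2,\dots$ be the machines which never stall. There is a recursive function $H_j(k)$ which bounds the output length of the first $k$ rounds whenever only $M_1,\dots,M_j$ are run in them. Using (6), choose $k_1<k_2<\dots$ such that the $k_j$-th machine is $M_j$ and $f(H_j(k))\le k/2$ for $k\ge k_j$. Prescribe $b_k=1$ iff $k$ is some $k_j$.

Let $p^{(0)},p^{(1)},\dots$ list all r.p.m.'s. Say that round $k$ belongs to $e$ if $k$ is an odd multiple of $2^e$. Define $y$ inductively by $v_k=v(p^{(e)},x,b_k)$, where $x$ is the current prompt and round $k$ belongs to $e$.

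*Fact 1:* $y$ is computably $\mu$-random.

We have $D_{k+1}(y^{N_k})\le(1+2^{-k})D_k(y^{N_{k-1}})+2^{-k}$, so these values are bounded. Hence $V_{k_j}(y^{N_k})$ is bounded in $k$ for every $j$, and no recursive martingale tends to infinity along $y$. By the savings argument [2], none is unbounded along $y$.

*Fact 2:* $\Phi(y)$ has cut-down $f$.

Let $p=p^{(e)}$. Let $q$ have the same conditional probabilities as $p$, with one exception. After a prompt $x$ of a round belonging to $e$, it gives probability $1/2$ to each of the blocks $v(p,x,0)$ and $v(p,x,1)$. Then $q$ is recursive.

Along $\Phi(y)$, the quotient $q/p$ changes only inside these blocks. A completed block of round $k$ multiplies it by at least $2^{k-1}$, and an unfinished block by at least $1/2$. So if position $n$ lies in round $k$ and $k$ is large, then
$$\log\frac{q(\Phi(y)^n)}{p(\Phi(y)^n)}\ge k-2^{e+1}-2,\qquad f(n)\le k/2 .$$
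The claim follows from (4) and (5). ∎

Petrović's pair of universal betting strategies [8] gives two $\mu$-preserving transformations such that $z$ is Martin-Löf random as soon as both images are computably $\mu$-random; see also [9]. The following theorem shows that this breaks down if each image may have a measure of its own, even when all transformations are admitted. Sequences with properties (a) and (b) alone are the ultracompressible computably random sequences found by Lathrop and Lutz [5], stated here for $Km$. The new property is (c).

**Theorem 3. (Constant slack under all transformations)**

There is $z\in X^\infty$ such that

(a) $Km(z^n)\le^*0$;

(b) $z$ is computably $\mu$-random, so that $Km^T(z^n)\ge n-O(1)$ for each $T$;

(c) $\Phi(z)$ is strictly learnable for every transformation $\Phi$. A recursive measure for which $\Phi(z)$ is computably random can be found effectively from $\Phi$.

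**Proof:**

We change $\mu$ in stages. Each change concentrates the mass of a cylinder on one long extension, which makes that extension compressible. The changing measures give two predictors for $\Phi(z)$. The slow one waits for the computations of a competing r.p.m. $\nu$, and we choose the extensions so that $\nu$ does not beat it. The fast one waits only for $\Phi$, so it is total whether or not $\nu$ is. We postpone each change until it hardly matters which of the two is used. Cylinders which have become too bad are replaced by a counting argument in the manner of [4].

Let $(\Psi_e,\nu_e)$, $e\ge1$, effectively list all pairs of a table machine for a transformation and one for an r.p.m. Let $s_e(t)$ be the number of tables printed by $\Psi_e$ within $t$ steps. Let $r_e(t)$ be the minimum of $s_e(t)$ and the corresponding number for $\nu_e$. Call $e$ *total* if $r_e(t)\to\infty$.

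We build a tree of nodes in stages $t=1,2,\dots$. Stage $t$ starts with a measure $\mu_t$, where $\mu_1=\mu$. Each node $a$ has a *stem* $\sigma_a\in X^*$, a first stage $t_a$ at which it is present, and a weight $\varepsilon_a$. The $j$-th node created has weight $2^{-j-3}$, so $\sum_a\varepsilon_a\le1/8$. A node is permanently either *active* or *passive*. It may *select* a word $\tau_a$ of length $t_a$, at most once, and it may *die*. We write $a\preceq b$ if $a$ equals $b$ or is an ancestor of $b$. The root is passive, has depth $0$ and stem $\Lambda$, and is present at stage $1$.

An active node $a$ of depth $e$ works on the pair $(\Psi_e,\nu_e)$. In all formulas about such a node, $e$ denotes its depth. Its *cells of level $s$* are the clopen sets
$$C_a(x)=\{y\in[\sigma_a]\mid\Psi_e(y)^s=x\},\qquad x\in X^s,$$
which are defined once table $s$ is printed. For $|x|=s\ge1$ and $t\ge t_a$ put
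$$c_t(x)=\frac{\mu_t(C_a(x))}{\mu_t(C_a(x^{s-1}))},$$
with $0/0$ read as $1/2$. Let $\alpha(s)$ be the least $t\ge t_a$ with $s_e(t)\ge s$, and $\beta(s)$ the least $t\ge t_a$ with $r_e(t)\ge s$. The fast and the slow predictor of $a$ are
$$p_a(x)=\prod_{s=1}^{|x|}c_{\alpha(s)}(x^s),\qquad p_a^*(x)=\prod_{s=1}^{|x|}c_{\beta(s)}(x^s).$$

We record the success of $\nu_e$ against $p_a^*$ by functions $W_{a,s}:X^\infty\to[0,1]$ which vanish outside $[\sigma_a]$. On $C_a(x)$ with $|x|=s$,
$$W_{a,s}=\begin{cases}1&\text{if }\varepsilon_a\nu_e(x^i)\ge p_a^*(x^i)\text{ for some }i\le s,\\ \varepsilon_a\nu_e(x)/p_a^*(x)&\text{otherwise.}\end{cases}$$
At stage $t\ge t_a$ this is known for $s\le r_e(t)$. Each node $b$ which selects will also receive a clopen set $Y_b$. Put
$$P_t=\sum_aW_{a,r_e(t)}+\sum_b1_{Y_b}.$$
Here $a$ ranges over the active nodes with $t_a\le t$, and $b$ over the nodes which selected before stage $t$. Dead nodes are included in both sums.

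Let $b$ be a living node at stage $t$ which has not selected, and let $|\tau|=t_b$. Let $F$ equal $2^{t_b}$ on $[\sigma_b\tau]$, $0$ on the rest of $[\sigma_b]$, and $1$ elsewhere. Let $\mu_t^\tau$ have density $F$ with respect to $\mu_t$. For active $a\preceq b$ and $s\le s_e(t)$, let $L_{a,s}$ take the value $\mu_t^\tau(C)/\mu_t(C)$ on each cell $C$ of $a$ of level $s$, and the value $0$ if $\mu_t(C)=0$. Define
$$Y(b,\tau,t)=\bigcup_{a\preceq b\text{ active}}\ \bigcup_{r_e(t)\le s\le s_e(t)}\{y\in[\sigma_a]\mid L_{a,s}(y)>(1+\varepsilon_b)L_{a,r_e(t)}(y)\}.$$
We call $b$ *ready* at stage $t$ if

(8) $r_e(t)\ge|\sigma_b|+t_b$ for every active $a\preceq b$, and

(9) $\mu_t^\tau(Y(b,\tau,t))\le\varepsilon_b$ for every $\tau$ of length $t_b$.

Stage $t$ consists of three steps.

1. If no node is ready, put $\mu_{t+1}=\mu_t$. Otherwise the oldest ready node $b$ selects the first $\tau$ with $\int P_t\,d\mu_t^\tau\le\int P_t\,d\mu_t$. Put $\tau_b=\tau$, $\mu_{t+1}=\mu_t^\tau$ and $Y_b=Y(b,\tau,t)$.

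2. Let $B_t$ be the union of all $Y_b$ defined so far and of the sets $\{W_{a,r_e(t)}=1\}$ for active $a$ with $t_a\le t$. A living node $a$ of depth $k$ dies, together with all its descendants, if
$$\mu_{t+1}(B_t\mid[\sigma_a])\ge1-2^{-k-1}.$$

3. Every living node $a$ which has selected is to have one living active child and one living passive child. Create those which are missing, with first stage $t+1$. If $a$ has depth $k$, give them stems $\sigma_a\tau_aw$ with words $w\in X^{k+2}$ not yet used by children of $a$.

The sets $B_t$ are clopen and increasing. All functions and densities involved are rational-valued and depend on finitely many bits, so the construction is effective.

*Fact 1:* The steps can always be carried out.

The following statements hold by induction on the stages. Incomparable nodes have disjoint cylinders. Until $b$ selects, $\mu_t$ is a positive multiple of $\mu$ on $[\sigma_b]$. A selection by $b$ only redistributes mass within $[\sigma_b]$. After a node $a$ of depth $k$ has selected, each $[\sigma_a\tau_aw]$ with $w\in X^{k+2}$ always carries the fraction $2^{-k-2}$ of the mass of $[\sigma_a]$. In particular, $\mu_t$ is the average of the measures $\mu_t^\tau$, so step 1 finds a word $\tau$.

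Let $a$ be a node of depth $k$ which is alive in step 3. Each dead child of $a$ met its own threshold when it died, and the measure inside its cylinder has not changed since. If all but at most one of the words $w$ had been used by dead children, we would have
$$\mu_{t+1}(B_t\mid[\sigma_a])\ge(1-2^{-k-2})^2\ge1-2^{-k-1},$$
and $a$ would have died in step 2. So there is room for two living children.

*Fact 2:* The root never dies.

We follow the integral of the current sum $P$ with respect to the current measure. A new active node $a$ contributes $W_{a,0}=\varepsilon_a1_{[\sigma_a]}$, which adds at most $\varepsilon_a$.

The term $W_{a,s-1}$ is replaced by $W_{a,s}$ at the start of stage $t=\beta(s)$. Consider a cell $C_a(x)$ of level $s-1$ with positive $\mu_t$-measure. If $W_{a,s-1}=1$ there, nothing changes. Otherwise, on each subcell $C_a(xi)$ of positive measure,
$$W_{a,s}\le W_{a,s-1}\cdot\frac{\nu_e(xi)}{\nu_e(x)\,c_t(xi)} .$$
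Since $c_t(xi)$ is the conditional $\mu_t$-probability of that subcell, the integral does not increase.

The passage from $\mu_t$ to $\mu_{t+1}$ does not increase it either, by the choice of $\tau$. The new term $1_{Y_b}$ adds at most $\varepsilon_b$, by (9). The sum is at least $1$ on $B_t$. Hence $\mu_{t+1}(B_t)\le2\sum_a\varepsilon_a\le1/4$, which is below the threshold $1/2$ of the root.

*Fact 3:* For every $k$ there is $t^*$ such that, for all $t\ge t^*$ and all bounded measurable $h\ge0$,
$$\Bigl|\int h\,d\mu_t-\int h\,d\mu_{t^*}\Bigr|\le2^{-k}\sup h .$$

There are only finitely many nodes of depth at most $k$. Choose $t^*$ after the last stage at which one of them is created, selects or dies. All later changes of measure take place inside the cylinders of the living nodes of depth $k$. The living children of a node carry at most half of its mass, so these cylinders have total mass at most $2^{-k}$.

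*Fact 4:* If $b$ never dies and the depth of every active $a\preceq b$ is total, then $b$ selects.

Suppose not. Condition (8) holds for large $t$. To verify (9), fix an active $a\preceq b$ and a word $\tau$ of length $t_b$. The function $F$ does not depend on $t$ and is bounded by $N=2^{t_b}$.

Write $L^t_s$ for $L_{a,s}$ formed with $\mu_t$. Since $e$ is total, this makes sense for all $s$. It is the conditional expectation of $F$ given the cells of level $s$, with respect to $\mu_t$ restricted to $[\sigma_a]$. Therefore
$$v(t,s)=\int_{[\sigma_a]}(F-L^t_s)^2\,d\mu_t$$
is the minimum of $\int_{[\sigma_a]}(F-h)^2\,d\mu_t$ over all $h$ with values in $[0,N]$ which are constant on those cells. It is nonincreasing in $s$. For $k$ and $t^*$ as in Fact 3, we get $|v(t,s)-v(t^*,s)|\le N^22^{-k}$ for all $t\ge t^*$ and all $s$.

Now put $r=r_e(t)$ and $s=s_e(t)$. By orthogonality,
$$\Delta_t:=\int_{[\sigma_a]}(L^t_s-L^t_r)^2\,d\mu_t=v(t,r)-v(t,s)\le v(t^*,r)-v(t^*,s)+2N^22^{-k}.$$
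Both $r$ and $s$ tend to infinity with $t$, and $v(t^*,\cdot)$ converges. As $k$ is arbitrary, $\Delta_t\to0$.

Let $\delta>0$. The contribution of $a$ to $Y(b,\tau,t)$ is contained in
$$\{L^t_r\le\delta\}\ \cup\ \Bigl\{\max_{r\le i\le s}(L^t_i-L^t_r)>\varepsilon_b\delta\Bigr\}.$$
The first set is a union of cells $C$ with $\mu_t^\tau(C)\le\delta\mu_t(C)$, so its $\mu_t^\tau$-measure is at most $\delta$. By the maximal inequality for martingales and $\mu_t^\tau\le N\mu_t$, the second has $\mu_t^\tau$-measure at most $N\Delta_t/(\varepsilon_b\delta)^2$. As $\delta$ is arbitrary, the measure of the contribution tends to $0$.

There are finitely many pairs $(a,\tau)$, so $b$ is ready at all large stages. Each older node selects at most once, so $b$ selects after all.

We can now define $z$. Let $a_0$ be the root. Suppose that $a_k$ never dies and that every active $a\preceq a_k$ has total depth. By Fact 4, $a_k$ selects. It has finitely many children, so one active child and one passive child never die. Let $a_{k+1}$ be the active one if $k+1$ is total, and the passive one otherwise. Let $z$ be the sequence which extends all stems $\sigma_{a_k}$.

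*Fact 5:* $z$ lies in no $B_t$, and every clopen set containing $z$ has positive measure under every $\mu_t$.

A clopen set containing $z$ contains $[\sigma_{a_k}]$ for some $k$. If this set were $B_t$, then $a_k$ would die. Further, $\mu_t(\sigma_{a_k})>0$ for large $t$, and hence for all $t$, since $\mu_{t+1}$ has a density with respect to $\mu_t$.

Let $e$ be total, $a=a_e$ and $x=\Psi_e(z)$. By Fact 5 we have $W_{a,n}(z)<1$ for all $n$. Hence

(10) $\nu_e(x^n)<\varepsilon_a^{-1}p_a^*(x^n)$ for all $n$.

*Fact 6:* $p_a^*(x^n)\le2p_a(x^n)$ for all $n$.

For $t\ge t_a$ put $\ell_t(s)=\mu_{t+1}(C_a(x^s))/\mu_t(C_a(x^s))$. These numbers are defined and positive by Fact 5, and
$$c_{t+1}(x^s)/c_t(x^s)=\ell_t(s)/\ell_t(s-1).$$
The condition $\alpha(s)\le t<\beta(s)$ says that $t\ge t_a$ and $r_e(t)<s\le s_e(t)$. Exchanging two finite products and telescoping, we obtain
$$\frac{p_a^*(x^n)}{p_a(x^n)}=\prod_{s=1}^n\ \prod_{\alpha(s)\le t<\beta(s)}\frac{\ell_t(s)}{\ell_t(s-1)}=\prod_{t\ge t_a,\ r_e(t)<n}\frac{\ell_t(\min(n,s_e(t)))}{\ell_t(r_e(t))}.$$
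The factor for $t$ equals $1$ unless some $b\succeq a$ selects at stage $t$. In that case it is at most $1+\varepsilon_b$, because $z\in[\sigma_a]$ and $z\notin Y_b$. Finally, $\prod_b(1+\varepsilon_b)\le2$.

We derive the three assertions.

(c) Fix a table machine for $\Phi$. Consider the active nodes $a$, living or dead, for which $\Psi_e$ is this machine. They form a nonempty rec. en. set, which we enumerate as $a^{(1)},a^{(2)},\dots$, allowing repetitions. For each of them $\alpha$ is total, whether or not $\nu_e$ stalls. So their fast predictors are uniformly recursive measures, and
$$p_\Phi=\sum_{j\ge1}2^{-j}p_{a^{(j)}}$$
is a recursive measure, found effectively from the machine.

Let $\nu$ be an r.p.m. Some total $e$ pairs our machine with a machine for $\nu$, and $a_e$ occurs in the enumeration. By (10) and Fact 6, $\nu(\Phi(z)^n)/p_\Phi(\Phi(z)^n)$ is bounded. Thus $\Phi(z)$ is computably $p_\Phi$-random, and hence strictly learnable.

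(b) Let $e$ be total with $\Psi_e$ the identity, and let $a=a_e$. Suppose that some $b\succeq a$ selects at a stage $t<\beta(s)$. By (8), its density $F$ depends only on the first $r_e(t)\le s-1$ bits. So $F$ is constant on $[z^{s-1}]$, and it is positive there by Fact 5. Therefore $c_{t+1}(z^s)=c_t(z^s)$.

It follows that $c_{\beta(s)}(z^s)=c_{t_a}(z^s)$ for all $s$, and so
$$p_a^*(z^n)=\mu_{t_a}([z^n]\mid[\sigma_a])\le2^{|\sigma_a|-n}.$$
By (10), $2^n\nu_e(z^n)$ is bounded. Here $\nu_e$ can be any r.p.m. The bound on $Km^T$ follows from (4).

(a) Give the root the name $\Lambda$. Give a child of $a$ with stem $\sigma_a\tau_aw$ the name of $a$ followed by $w$. A name at depth $k$ has length at most $(k+1)^2$. The pairs (name of $a$, $x$) such that $a$ selects and $x\sqsubseteq\sigma_a\tau_a$ form a monotonic operator. With $n_k=|\sigma_{a_k}\tau_{a_k}|$, we get
$$Km(z^n)\le(k+2)^2+O(1)\qquad(n\le n_{k+1}).$$

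By (7) it remains to show that $(n_k)$ is dominant. Given a recursive $H$, choose a total $e$ whose machines are so slow that $r_e(t)\ge k$ implies $t\ge H(k)$, for all $k\ge1$. Let $k>e$, and let $t$ be the stage at which $a_{k-1}$ selects. By (8), $r_e(t)\ge n_{k-1}\ge k$. Hence $n_k\ge t_{a_k}>t\ge H(k)$. ∎

Let $\mathcal M$, $\mathcal S$ and $\mathcal K$ be the classes of super-learnable, strictly learnable and learnable sequences. Let $\mathcal S^-$ consist of the sequences all of whose images under transformations lie in $\mathcal S$, and let $\mathcal S^+$ consist of all images of members of $\mathcal S$. These are the largest invariant subclass and the smallest invariant superclass of $\mathcal S$. Since $\mathcal M$ and $\mathcal K$ are invariant [1], [10], the three theorems give
$$\mathcal M\subsetneq\mathcal S^-\subsetneq\mathcal S\subsetneq\mathcal S^+\subsetneq\mathcal K .$$
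Theorem 3 makes the first inclusion proper, Theorem 2 the next two, and Theorem 1 the last.

All separating sequences must be high, that is, must compute a dominant function. Indeed, a Schnorr $p$-random sequence which is not high is Martin-Löf $p$-random ([7]; see [1] for general recursive $p$). So the five classes agree on sequences which are not high.

This also shows that Theorem 3 cannot be extended from transformations to arbitrary Turing reductions. By a theorem of Kurtz (see [2]), every high sequence computes a weakly 1-generic sequence, one which meets every dense rec. en. set of words. Such a sequence is not learnable. To see this, let $p$ be an r.p.m. Continue each word $w$ effectively to a sequence $z_w$ by always choosing a bit of conditional $p$-probability at most $1/2$. Let $q$ be the mixture of the point masses at the $z_w$ with weights $2^{-2|w|-1}$. For each $k$, the words $x$ with $|x|\ge k$ and $q(x)>2^{|x|/2}p(x)$ form a dense rec. en. set. Consequently, if every sequence Turing reducible to $z$ is learnable, then $z$ is super-learnable.

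**References:**

[1] L. Bienvenu, C. Porter, EFFECTIVE RANDOMNESS, STRONG REDUCTIONS AND DEMUTH'S THEOREM. arXiv:1110.1860, 2011.

[2] R.G. Downey, D.R. Hirschfeldt, ALGORITHMIC RANDOMNESS AND COMPLEXITY. Springer, New York, 2010.

[3] P.H. Fuchs, STATISTICAL CHARACTERIZATION OF LEARNABLE SEQUENCES. Fachbereich Mathematik, Universität Frankfurt, 1975.

[4] P. Gács, EVERY SEQUENCE IS REDUCIBLE TO A RANDOM ONE. Information and Control 70, 1986.

[5] J.I. Lathrop, J.H. Lutz, RECURSIVE COMPUTATIONAL DEPTH. Information and Computation 153, 1999.

[6] W. Merkle, N. Mihailović, ON THE CONSTRUCTION OF EFFECTIVELY RANDOM SETS. J. Symbolic Logic 69, 2004.

[7] A. Nies, F. Stephan, S.A. Terwijn, RANDOMNESS, RELATIVIZATION AND TURING DEGREES. J. Symbolic Logic 70, 2005.

[8] T. Petrović, A PAIR OF UNIVERSAL SEQUENCE-SET BETTING STRATEGIES. arXiv:1210.5968.

[9] J. Rute, WHEN DOES RANDOMNESS COME FROM RANDOMNESS? Theoretical Computer Science 635, 2016.

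[10] C.P. Schnorr, P. Fuchs, GENERAL RANDOM SEQUENCES AND LEARNABLE SEQUENCES. J. Symbolic Logic 42, 1977.

[11] Y. Wang, A SEPARATION OF TWO RANDOMNESS CONCEPTS. Information Processing Letters 69, 1999.
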